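# A Sharp Factor-of-Three Sampling Theorem for Sensors without a Common Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*—When sub-Nyquist sensors do not share a clock, a perfect fit to their data need not be the true signal. This paper finds the sampling rate at which such ambiguities disappear. Let finitely many uniform samplers, with arbitrary known rates and unknown offsets, observe a scalar bandlimited signal without noise and at distinct instants. If their total rate exceeds three times the Nyquist rate, then every signal of polynomial growth that is not a finite sum of tones is determined up to a delay. The constant three is sharp, and the exception for tones is necessary. For nonzero finite-energy vector fields and a common integer down-sampling factor, three times as many generic sensors as with known offsets suffice, when the number of outputs per sensor divides the field dimension. If the rates are also unknown, three remains the sharp constant for scalar signals of sufficiently fast decay, up to an affine change of time, provided that competing descriptions obey the same hypotheses. Under polynomial decay, no finite rate suffices for unknown rates.**

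***Index Terms*—asynchronous sampling, sub-Nyquist sampling, identifiability, blind calibration, sampling theorem**

## I. Introduction

Sensor networks and time-interleaved converters reach a high sampling rate by merging many slow sample streams. When the sampling instants are known, this merging costs nothing in rate [3]. Without a common clock, each stream carries an unknown time offset. Wai and Scaglione [1], [2] treat the offsets as nuisance parameters of a non-convex regression. They derive a gossip-based algorithm that approaches a local minimum under a strong convexity hypothesis. A more basic question remains: is even the *global* minimum the true field?

The closest answer known to us is due to Vandewalle *et al.* [4]. For signals with finitely many expansion coefficients, they show that the solution is *generically* unique once the samples are as numerous as the unknown coefficients and offsets. Estimation algorithms are developed in [4]–[6]. A generic guarantee, however, does not cover any particular input. In other blind sampling problems, a guarantee for all signals is available at the price of a factor two, as when the spectral support [7] or the pulse delays [8] are unknown. We are not aware of such a guarantee for unknown sampling offsets.

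We prove one here, and the factor is three. Counting the unknowns in the true and the competing signal would suggest two. The third part arises because a wrong explanation can keep a whole set of sensors in their correct relative timing. The result allows incommensurate rates and offsets of any size, and it needs no statistical model or excitation condition.

Section II sets up the model, and Section III describes the structure of a competing explanation. Section IV proves the sampling theorems for scalar and vector fields. Section V treats unknown rates. The examples that establish sharpness are collected in Section VI.

## II. Problem Statement

Normalize the Nyquist rate to one and write $e(u)=\exp(2\pi\sqrt{-1}\,u)$. A *field* is a continuous function $x:\mathbb R\to\mathbb C^n$ of polynomial growth whose spectrum, i.e., the support of the distribution $\hat x$, lies in $[-1/2,1/2]$. It is *tonal* if its spectrum is finite, which means that it is a finite sum of tones with polynomial amplitudes. A nonzero finite-energy field is never tonal.

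Sensor $p\in\{1,\dots,N\}$ records

$$\zeta_p[i]=H_p\,x(iA_p-b_p),\qquad i\in\mathbb Z. \tag{1}$$

Here $H_p\in\mathbb C^{m\times n}$ and $A_p>0$ are known, while $b_p\in\mathbb R$ is unknown. This is the noiseless model of [1], except that the periods need not be integers. The *scalar case* is $n=m=1$ and $H_p=1$.

The *rate* of a set of sensors is the sum of their $1/A_p$, and $R$ denotes the rate of the whole network. We assume throughout that the grids $\Lambda_p=A_p\mathbb Z-b_p$ are pairwise disjoint. This holds for almost all offsets.

An *explanation* is a field $y$, together with arbitrary offsets $c_p$, that produces the same data. With $\delta_p=b_p-c_p$, this reads

$$H_p\,x(t)=H_p\,y(t+\delta_p),\qquad t\in\Lambda_p,\quad p=1,\dots,N. \tag{2}$$

We call $x$ *identifiable* if every explanation satisfies $y=x(\cdot-\tau)$ for some $\tau$. A *group* is a maximal set of sensors with the same $\delta_p$.

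We will use the following facts.

1) The upper density of a set $E\subset\mathbb R$ is $\limsup_{L\to\infty}|E\cap[-L,L]|/(2L)$. By the Cartwright–Levinson theorem [9], if a nonzero scalar function of polynomial growth has its spectrum in an interval of length $\ell$, then its real zeros, counted with multiplicity, have upper density at most $\ell$.

2) Suppose that every $A_p$ equals an integer $A$, and put $z_p=e(-b_p/A)$. Call a set of sensors *sufficient* if no nonzero $\mathbb C^n$-valued polynomial $P$ of degree less than $A$ satisfies $H_pP(z_p)=0$ for all its members. A finite-energy field $h$ whose samples vanish on a sufficient set is zero. Indeed, by Poisson's formula, $P(z)=\sum_{a=0}^{A-1}\hat h(\omega+a/A)z^a$ satisfies those equations for almost every $\omega\in(-1/2,-1/2+1/A)$.

## III. The Structure of a Competing Explanation

The argument has three steps. We replace a solution of (2) by a family of solutions with finitely many tones. We then move their common frequency to imaginary infinity, which sorts the sensors by $\delta_p$. Finally, we count zeros.

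### A. From fields to finitely many tones

Consider a general system for an unknown $v:\mathbb R\to\mathbb C^\nu$,

$$\sum_k C_{pk}\,v(iA_p+\tau_{pk})=0,\qquad i\in\mathbb Z,\quad p=1,\dots,N, \tag{3}$$

where the sums are finite and the $C_{pk}$ are constant matrices. System (2) has this form with $v=(x,y)$. Put $a_p(\xi)=\sum_k e(\tau_{pk}\xi)C_{pk}$. For a field $v$, Poisson's formula shows that the Fourier series of the residuals in (3) is, up to a constant factor,

$$E_p(\xi)=\sum_{k\in\mathbb Z}a_p(\xi+k/A_p)\,\hat v(\xi+k/A_p). \tag{4}$$

An *exponential polynomial* is a finite linear combination of functions $\omega\mapsto e(\tau\omega)$ with $\tau$ real. Let $\mathbb K$ be the field of their quotients. A *tone family* on a finite set $S\subset\mathbb R$ is an expression

$$v_\omega(t)=e(\omega t)\sum_{\gamma\in S}u_\gamma(\omega)\,e(\gamma t)$$

that solves (3) for every $\omega\in\mathbb C$, where the entries of the $u_\gamma$ are exponential polynomials. Such an expression solves (3) whenever

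$$\sum_{\gamma\in\mathcal C}a_p(\omega+\gamma)\,u_\gamma=0 \tag{5}$$

for every $p$ and every coset $\mathcal C$ of $A_p^{-1}\mathbb Z$, with $u_\gamma=0$ outside $S$.

With incommensurate rates, aliasing can couple infinitely many frequencies. The next lemma shows that finite patterns still control the problem. Its comparison of a box with its boundary follows an idea of Delyon and Souillard [10]; see also [11]. Write $I_\epsilon=(-1/2-\epsilon,1/2+\epsilon)$.

**Lemma 1.** *Fix $\epsilon>0$ and a coordinate $l$. Suppose that the $l$th coordinate vanishes identically in every tone family on a subset of $I_\epsilon$. Then, for each $\eta\in[-1/2,1/2]$, there is an identity*

$$g_0(\xi)\hat v_l(\xi)+\sum_{k\ge1}g_k(\xi)\hat v_l(\xi+\gamma_k)=\sum_k\sigma_k(\xi)E_{p_k}(\xi+\beta_k), \tag{6}$$

*valid near $\xi=\eta$ for every field $v$. The sums are finite, the $g_k$ and the entries of the row vectors $\sigma_k$ are exponential polynomials, $g_0\not\equiv0$, and $\gamma_k>0$.*

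*Proof.* Let $\Gamma$ be the additive group generated by $1$, $\sqrt2$ and the $1/A_p$. It is dense in $\mathbb R$ and free of finite rank. Fix a basis, and let $\|\gamma\|$ be the largest absolute value of a coordinate of $\gamma$. Define

$$X=\Gamma\cap I_\epsilon,\quad X_h=\{\gamma\in X:\|\gamma\|\le h\},\quad W=(\eta-\epsilon,\eta+\epsilon),\quad W_h=X_h\cap W.$$

Choose $w$ and $C$ with two properties. First, points of $X$ that are congruent modulo some $1/A_p$ differ by an element of norm at most $w$. Second, $I_\epsilon$ is covered by $C$ translates $W+\gamma$ with $\gamma\in\Gamma$ and $\|\gamma\|\le w$. The second property gives $|X_{h-w}|\le C|W_h|$.

Since $|X_h|$ is positive and polynomially bounded, some $h\ge w$ satisfies $|X_{h+w}|<(1+1/(C\nu))|X_{h-w}|$. For this $h$,

$$\nu\,|X_{h+w}\setminus X_h|<|W_h|. \tag{7}$$

Regard the components of (5), summed over $\mathcal C\cap X$, as linear forms over $\mathbb K$. Keep the finitely many forms whose coset meets $X_h$. They involve only variables indexed by $X_{h+w}$.

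A common zero of these forms that is supported on $X_h$ gives a tone family after clearing denominators. Its $l$th coordinates therefore vanish. By linear algebra, each coordinate $u_{\gamma,l}$ with $\gamma\in W_h$ equals a combination of the forms plus a remainder that involves only indices in $X_{h+w}\setminus X_h$. By (7), these remainders are linearly dependent. Hence a nontrivial combination of the $u_{\gamma,l}$, $\gamma\in W_h$, is exactly a combination of the forms. Clear its denominators.

Now substitute $u_\gamma=\hat v(\omega+\gamma)$ for $|\omega|<\epsilon$. This vanishes when $\gamma\notin I_\epsilon$, so each form becomes a component of a translate of $E_p$. Let $\gamma_0\in W_h$ be the smallest index with a nonzero coefficient, and put $\xi=\omega+\gamma_0$. We obtain (6) on $|\xi-\gamma_0|<\epsilon$, an interval that contains $\eta$. ∎

Identity (6) lets us read the spectrum downward from its upper edge. The same use of a support edge appears in Heil, Ramanathan and Topiwala [12].

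**Lemma 2.** *Suppose that fields $x,y$ satisfy (2) and that $x$ is not tonal.*

*(a) For every $\epsilon>0$, system (2) has a tone family on a subset of $I_\epsilon$ whose $x$-part is not identically zero.*

*(b) If every $A_p$ equals an integer $A$ and $x,y$ have finite energy, such a family exists on $S=\{0,1/A,\dots,(A-1)/A\}$.*

*Proof.* (a) Some coordinate $\hat x_l$ has infinite support. Let $\eta$ be the largest accumulation point of this support. If the claim fails, then (6) holds with right side zero. Each $\hat x_l(\xi+\gamma_k)$ has finite support near $\eta$, and $g_0$ has isolated zeros. Thus $\hat x_l$ has finite support near $\eta$, a contradiction.

(b) Suppose that every solution of (5) over $\mathbb K$ supported on $S$ has zero $x$-part. Then each coordinate of the $x$-part is a $\mathbb K$-linear combination of the forms (5). The values $u_\gamma=\hat v(\omega+\gamma)$ annihilate these forms for almost every $\omega\in(-1/2,-1/2+1/A)$. Hence $\hat x=0$, a contradiction. ∎

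### B. Sorting the sensors by their timing errors

Write a tone family of (2) as $e(\omega t)(F_\omega(t),G_\omega(t))$, and suppose that $F_\omega$ is not identically zero. Then

$$H_pF_\omega(t)=e(\omega\delta_p)\,H_pG_\omega(t+\delta_p),\qquad t\in\Lambda_p. \tag{8}$$

List the groups as $\mathcal G_1,\dots,\mathcal G_K$, with timing errors $\delta^1>\dots>\delta^K$. Let $V_1$ be the finite-dimensional complex span of the $G_\omega$, and define

$$V_{k+1}=\{G\in V_k:\ H_pG(t+\delta^k)=0\text{ for all }p\in\mathcal G_k,\ t\in\Lambda_p\}.$$

The following limit is an initial-subspace degeneration of the kind used in tropical geometry [13].

**Lemma 3.** *There are a nonzero $F$ in the span of the $F_\omega$, and elements $G_k\in V_k$, such that*

$$H_pG_k(t+\delta^k)=H_pF(t),\qquad p\in\mathcal G_k,\quad t\in\Lambda_p. \tag{9}$$

*Proof.* Take $\omega$ imaginary, so that $e(\omega\delta)=\exp(\lambda\delta)$ with $\lambda$ real. Along a sequence $\lambda\to+\infty$, we have $F_\omega\ne0$ and $F_\omega/\|F_\omega\|\to F\ne0$.

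Fix $k$ and put $Q_\lambda=\exp(\lambda\delta^k)G_\omega/\|F_\omega\|\in V_1$. For $j\le k$, $p\in\mathcal G_j$ and $t\in\Lambda_p$, equation (8) gives

$$H_pQ_\lambda(t+\delta^j)=\exp\big(\lambda(\delta^k-\delta^j)\big)\,H_pF_\omega(t)/\|F_\omega\|.$$

This tends to $0$ if $j<k$, and to $H_pF(t)$ if $j=k$. The image of $V_1$ under this sampling map is finite-dimensional, hence closed under pointwise limits. Some $G_k\in V_1$ therefore has the limiting samples. ∎

### C. Counting the instants that see $F$

Call an instant $t\in\Lambda_p$ *active* if $H_pF(t)\neq0$. The next bound holds even if the competing grids $\Lambda_p+\delta_p$ overlap.

**Lemma 4.** *Suppose that $S$ lies in an interval of length $\ell$. After at most $n$ groups are discarded, the remaining active instants have upper density at most $n\ell$.*

*Proof.* Let $n_k$ be the rank of $V_k$ over the meromorphic functions. Discard the groups with $n_{k+1}<n_k$. There are at most $n$ of them.

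Choose $P_1,\dots,P_n$, independent over the meromorphic functions, such that $P_1,\dots,P_{n_k}\in V_k$ for every $k$. To do so, start from $V_{K+1}$, extend successively, and complete with constant vectors. The determinant $\Delta=\det[P_1,\dots,P_n]$ is nonzero, and its spectrum lies in an interval of length $n\ell$.

Fix $u\in\mathbb R$, and let $\mathcal O$ be the ring of analytic germs at $u$. Let $M_k\subset\mathcal O^n$ be the module generated by $V_k$ and all the $P_i$. By the Smith normal form, $\mathcal O^n/\langle P_1,\dots,P_n\rangle$ has complex dimension $\operatorname{ord}_u\Delta$. The decreasing chain $(M_k)$ therefore has at most $\operatorname{ord}_u\Delta$ strict steps.

Suppose that $\mathcal G_k$ was kept and that $u=t+\delta^k$, where $t\in\Lambda_p$ is active and $p\in\mathcal G_k$. We claim that $G_k\notin M_{k+1}$. Otherwise, since $n_{k+1}=n_k$, we could write

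$$G_k=\sum_j\phi_jQ_j+\sum_{i>n_k}\psi_iP_i,\qquad Q_j\in V_{k+1},\quad \phi_j,\psi_i\in\mathcal O.$$

All of $V_k$ lies in the meromorphic span of $P_1,\dots,P_{n_k}$, so every $\psi_i$ is zero. Then $H_pG_k(u)=0$, contrary to (9).

Thus the map $t\mapsto t+\delta_p$ sends at most $\operatorname{ord}_u\Delta$ of the remaining active instants to $u$. It moves points by a bounded amount, so Fact 1 applied to $\Delta$ finishes the proof. ∎

## IV. Identifiability under Unknown Offsets

### A. Scalar fields and arbitrary rates

**Theorem 1.** *In the scalar case, if $R>3$, then every non-tonal field is identifiable.*

*Proof.* Take any explanation, and choose $\epsilon>0$ with $4\epsilon<R-3$. Apply Lemmas 2(a), 3 and 4 with $\ell=1+2\epsilon$.

The inactive instants are zeros of $F$, so they have upper density at most $\ell$. The active instants outside at most one group also have upper density at most $\ell$. Hence some group has rate at least $R-2\ell>1$.

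Let $\delta$ be its timing error. By (2), the field $x-y(\cdot+\delta)$ vanishes on the grids of this group. Fact 1 shows that it is zero. ∎

Example 1 in Section VI gives a counterexample at every total rate below three. Example 2 shows that tonal fields must be excluded.

### B. Vector fields and integer down-sampling

We now assume that every $A_p$ equals an integer $A$. Unequal integer factors reduce to this setting in part (a) below, by splitting each sensor into its polyphase components as in [1].

**Theorem 2.** *Restrict fields and explanations to finite energy.*

*(a) If every set of $s$ sensors is sufficient and*

$$N>(n+1)(s-1)+n(A-1),$$

*then every nonzero field is identifiable.*

*(b) If $m\le n$ and*

$$N\ge\big(2n/m+\lceil n/m\rceil\big)A,$$

*then for almost every choice of the real or complex matrices $H_p$ and of the offsets $b_p$, every nonzero field is identifiable.*

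In the scalar case, (a) applies with $s=A$ and gives $N\ge3A-2$. This number is exact for every $A\geq2$, by Example 1. When $m$ divides $n$, (b) asks for $3nA/m$ sensors, whereas known offsets need $nA/m$.

*Proof.* If some group is sufficient, Fact 2 gives $x=y(\cdot+\delta)$. Assume that no group is sufficient, and apply Lemmas 2(b) and 3. We regard $F$ and the $G_k$ as polynomials in $z=e(t/A)$ of degree less than $A$. Put

$$\mathcal L=\{p:H_pF(z_p)=0\}.$$

Since $F\ne0$, this set is not sufficient.

(a) The set $\mathcal L$ and each group contain at most $s-1$ sensors. Apply Lemma 4 with $\ell=(A-1)/A$. At most $n(A-1)$ sensors lie outside $\mathcal L$ and the discarded groups. Hence $N\le(n+1)(s-1)+n(A-1)$, a contradiction.

(b) Put $d=nA$. For almost every network, the entries of the $H_p$ and the numbers $z_p$ are algebraically independent over $\mathbb Q$. Fix such a network.

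Any $j$ sensors then impose $\min(mj,d)$ independent conditions on a polynomial. It is enough to check this for one specialization. Let the $mj$ rows run cyclically through the coordinate vectors of $\mathbb C^n$, and use Vandermonde determinants. In particular $m|\mathcal L|<d$, so some sensor lies outside $\mathcal L$.

If $\mathcal G_k\not\subset\mathcal L$, then $G_k\notin V_{k+1}$. Since $\dim V_1\le d$, at most $d$ groups have this property. Let $\mathcal G_k$ be the last of them. Put $\mathcal T=\mathcal G_k\setminus\mathcal L$, and let $\mathcal U$ consist of the sensors outside $\mathcal L\cup\mathcal T$. Let $G\neq0$ be the polynomial that represents $G_k(\cdot+\delta^k)$. Then

$$H_p(F-G)(z_p)=0\quad(p\in\mathcal T),\qquad H_pG(w_p)=0\quad(p\in\mathcal U), \tag{10}$$

where $w_p=\theta_pz_p$ and $\theta_p=e((\delta_p-\delta^k)/A)$. On $\mathcal U$, the numbers $\theta_p$ take at most $d-1$ values.

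Let $\mathbb F$ be the field generated over $\mathbb Q$ by the parameters of the sensors in $\mathcal L\cup\mathcal T$. The decomposition $G=F-(F-G)$ places $G$ in a linear space defined over $\mathbb F$, of dimension at most

$$D=2d-m|\mathcal L|-m|\mathcal T|.$$

Rescale $G$ so that one of its coordinates in an $\mathbb F$-basis equals one. Its coefficients then generate an extension $\mathbb F(G)$ of transcendence degree at most $D-1$.

We use the following counting rule. Suppose that some numbers are algebraically independent over $\mathbb F$, and that $j$ of them are algebraic over the field generated by the others and by an extension $\mathbb F'$. Then $j\le\operatorname{trdeg}(\mathbb F'/\mathbb F)$.

*Case $m=1$.* Take $\mathbb F'=\mathbb F(G,\theta_p:p\in\mathcal U)$. For $p\in\mathcal U$, either $G(\theta_pz_p)=0$ and $z_p$ is algebraic over $\mathbb F'$, or (10) determines one entry of $H_p$ from the other parameters of that sensor. Hence $|\mathcal U|\le(D-1)+(d-1)$. This gives $N\le3d-2$, a contradiction.

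*Case $m\geq2$.* Split $\mathcal U$ into $\mathcal U_0$, where $G(w_p)=0$, and $\mathcal U_1$, where $G(w_p)\ne0$. For $p\in\mathcal U_1$, equation (10) determines one entry in each row of $H_p$. Adjoining $G$ and these $w_p$ to $\mathbb F$ gives

$$m|\mathcal U_1|\le D-1+|\mathcal U_1|. \tag{11}$$

Suppose that $w_p$ takes $h$ distinct values on $\mathcal U_0$. Dividing $G$ by the corresponding linear factors leaves a polynomial with $n(A-h)$ coefficients. The same count for this quotient, now over $\mathbb Q$, gives

$$|\mathcal U_1|\le(m-1)|\mathcal U_1|<n(A-h). \tag{12}$$

Finally, at most $\lceil n/m\rceil$ sensors of $\mathcal U$ share a value of $w_p$. Indeed, such sensors have the same competing grid and belong to distinct groups. The stacked matrices of the first $\lceil n/m\rceil$ have rank $n$. For a further such sensor, in group $\mathcal G_j$, the polynomial $G_j\in V_j$ would vanish on that grid. By (9), this sensor would lie in $\mathcal L$.

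Thus $|\mathcal U_0|\le\lceil n/m\rceil h$. Together with (11) and (12), this yields

$$mN<2d+n(A-h)+m\lceil n/m\rceil h\le2nA+m\lceil n/m\rceil A,$$

a contradiction. ∎

### C. Consequence for regression

**Observation 1.** *Let $x$ be a finite-energy field covered by Theorem 1 or 2. Let $(y^k,c^k)$ be estimates with bounded energy and bounded offsets, such that $H_py^k(iA_p-c_p^k)\to\zeta_p[i]$ for every $p,i$. Then every subsequence of $(y^k)$ has a further subsequence that converges locally uniformly to a delayed copy of $x$.*

Indeed, fields of bounded energy are uniformly bounded and equicontinuous. Every subsequential limit is a finite-energy explanation, so identifiability applies.

The observation covers global least-squares fits of (1), under energy and offset bounds that the truth satisfies, as the frame grows to the whole line and the total noise energy tends to zero.

## V. Identifiability under Unknown Rates

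Free-running clocks have unknown periods as well as unknown offsets. In the scalar case, a competing explanation now satisfies

$$y(iA'_p-c_p)=x(iA_p-b_p),\qquad i\in\mathbb Z,\quad p=1,\dots,N. \tag{13}$$

The unavoidable ambiguity is an affine change of time.

**Theorem 3.** *Let $x\ne0$ and $y$ be scalar fields satisfying (13). Suppose that each of the two timings has pairwise disjoint grids, and that one of the following holds.*

*(a) Both total rates exceed $3$, and $x,y$ are $O(\exp(-a\log^2|t|))$ as $|t|\to\infty$ for every $a>0$.*

*(b) Both total rates exceed $5$, and $x,y$ decay faster than every power of $|t|$.*

*Then $x(t)=y(\rho t+\tau)$ for some $\rho>0$ and $\tau\in\mathbb R$.*

The constant in (a) is sharp, by Example 1. Example 4 shows that no constant works under a fixed polynomial decay.

### A. Normalizing the time scale

By Fact 1, $y\ne0$. Put $\rho_p=A_p'/A_p$, so that $x(t)=y(\rho_pt+\delta_p)$ on $\Lambda_p$ for suitable $\delta_p$. Let $\mathcal L$, $\mathcal T$ and $\mathcal U$ be the sets of sensors with $\rho_p>1$, $\rho_p=1$ and $\rho_p<1$, respectively. On $\mathcal T\cup\mathcal U$, competing rates are at least as large as true rates. We may assume that:

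(i) $\mathcal L\cup\mathcal T$ has true rate greater than one;

(ii) $\mathcal T\cup\mathcal U$ has competing rate greater than one.

To see this, suppose that (i) fails. Let $\rho_*<1$ be the largest number for which $\{p:\rho_p\ge\rho_*\}$ has true rate greater than one. Replace $y$ by the field $y(\rho_*\,\cdot)$. Now (i) holds and $\mathcal L$ has true rate at most one, which implies (ii). If instead (ii) fails, exchange the two descriptions first.

From here on, we use only the lower bound on the true total rate $R$. Scale the fields so that $\max(\sup|x|,\sup|y|)=1$.

### B. Proof of Theorem 3(a)

If a group within $\mathcal T$ has rate greater than one, Fact 1 finishes the proof. Assume otherwise, and consider the following system of type (3):

- $x=0$ on the true grids of $\mathcal L$;
- $y=0$ on the competing grids of $\mathcal U$;
- equation (2) holds on $\mathcal T$.

*Step 1: the system has no nonzero tone family.* Choose $\ell=1+2\epsilon$ smaller than the rates in (i) and (ii), with $2\ell+1<R$. Consider a family on a subset of $I_\epsilon$. If its $x$-part is zero, then its $y$-part is zero by (ii) and Fact 1.

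Otherwise, apply Lemma 3 to the sensors of $\mathcal T$. The resulting $F\neq0$ vanishes on the grids of $\mathcal L$. By (i), there is a last group $\mathcal G_k$ on whose grids $F$ does not vanish identically. Then $F$ vanishes on the grids of $\mathcal L$ and of the later groups. Likewise, $G_k\ne0$ vanishes on the competing grids of $\mathcal U$ and of the earlier groups. Fact 1 gives $R\le\ell+1+\ell$, a contradiction.

Lemma 1 therefore applies to both coordinates. We will evaluate (6) at the actual pair $(x,y)$, whose transforms are smooth.

For $p\in\mathcal T$, we have $E_p=0$. For $p\in\mathcal L$, equation (13) and Poisson's formula express $E_p$ as a locally finite sum of exponentials times functions $\hat y(\xi/\rho_p+\mathrm{const})$. For $p\in\mathcal U$, the same holds with $\hat x(\rho_p\xi+\mathrm{const})$. All these dilation factors are at most some $\kappa\in(0,1)$.

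*Step 2: moments.* Define

$$M_k=\sup_t\ \max(1,|2\pi t|)^k\max(|x(t)|,|y(t)|),\qquad \mu_k=M_k^{1/k}.$$

The sequence $M_k$ is nondecreasing, and $M_j\le\mu_k^j$ for $j\le k$. The decay hypothesis gives $\log M_k=o(k^2)$. If $B_k$ is the larger of $\sup|\hat x^{(k)}|$ and $\sup|\hat y^{(k)}|$, Fourier inversion gives

$$B_k\le M_{k+2},\qquad M_k\le\max(1,B_k). \tag{14}$$

Moreover, $\mu_k/k\to\infty$. Otherwise $B_{k-2}\le(Ck)^k$ along a subsequence. Taylor's formula at an endpoint of the support of $\hat x$ would then make $\hat x$ vanish near that endpoint.

*Step 3: a gain in every derivative.* Call a smooth function $f$ *small at $\eta$* if there are $C$ and an integer $s\geq1$ such that, on a fixed neighborhood of $\eta$,

$$|f^{(k)}|\le C\kappa^kM_{k+s}\quad\text{for all }k\geq0.$$

Sums of small functions are small. By (14), the dilated transforms in Step 1 are small everywhere.

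Multiplication by an analytic function $g$ preserves smallness. Locally $|g^{(j)}|\le C_1^{j+1}j!$, so Leibniz's rule gives

$$|(gf)^{(k)}|\le CC_1\kappa^kM_{k+s}\sum_{j=0}^k\Big(\frac{C_1k}{\kappa\mu_{k+s}}\Big)^j,$$

and the sum is bounded in $k$.

Conversely, if $f$ is smooth and $gf$ is small at $\eta$, with $g\not\equiv0$ analytic, then $f$ is small at $\eta$. It suffices to treat $g=\xi-\eta$. In that case

$$f(\xi)=\int_0^1(gf)'\big(\eta+u(\xi-\eta)\big)\,du,$$

which only increases $s$ by one.

The points at which $\hat x$ is not small form a compact subset of the band. If this set is nonempty, let $\eta$ be its largest point. Every term of (6) other than $g_0\hat x$ is small at $\eta$. Hence so is $\hat x$, a contradiction. The same argument applies to $\hat y$.

By compactness and (14), there are $C$ and $s\geq1$ with $M_k\le C\kappa^kM_{k+s}$ for all large $k$. Iterating this inequality gives $\limsup k^{-2}\log M_k>0$, contrary to Step 2. ∎

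### C. Proof of Theorem 3(b)

If disjoint grids have total rate greater than one, then every bounded scalar field $h$ satisfies

$$\sup_{\mathbb R}|h|\le C\sup_{\text{grids}}|h|. \tag{15}$$

This follows from Beurling's weak-limit argument [14]. Suppose that (15) fails. Translate fields of supremum one, whose samples tend to zero, so that $|h(0)|\ge1/2$. By Bernstein's inequality, a subsequence converges to a nonzero field that vanishes on limiting translates of the grids. Grids with commensurate periods remain disjoint, and grids with incommensurate periods share at most one point. This contradicts Fact 1.

Put $m_k(x)=\sup_t|t|\,|x(t)|^{1/k}$, and define $m_k(y)$ likewise. Both tend to infinity, since nonzero fields do not have compact support.

Let $\mathcal S$ have true rate greater than one, and let $\mathcal S'$ have competing rate greater than one. Applying (15) to the bounded fields $t^kx(t)$ and $t^ky(t)$ gives

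$$m_k(x)\le C^{1/k}\,\frac{m_k(y)+\max_p|\delta_p|}{\min_{\mathcal S}\rho_p},\qquad m_k(y)\le C^{1/k}\Big(m_k(x)\max_{\mathcal S'}\rho_p+\max_p|\delta_p|\Big).$$

Letting $k\to\infty$ yields $\min_{\mathcal S}\rho_p\le\max_{\mathcal S'}\rho_p$.

By (ii), it follows that $\mathcal L$ has true rate at most one. By (i), $\mathcal U$ has competing rate at most one, and hence true rate at most one. Thus $\mathcal T$ has rate at least $R-2>3$, and Theorem 1 applies to it. ∎

## VI. Examples

**Example 1 (three is sharp).** Take three scalar sensors with any common rate $r<1$ and any disjoint grids. Put $z_p=e(-rb_p)$. Choose distinct $\delta_1,\delta_2,\delta_3$ so small that

$$z_p\ne z_q\,e(r\mu)\qquad\text{for }p\ne q\text{ and }|\mu|\le2\max_j|\delta_j|. \tag{16}$$

The three equations

$$X_0+z_pX_1=e(\omega\delta_p)Y_0+z_p\,e((\omega+r)\delta_p)Y_1 \tag{17}$$

have a nonzero solution in exponential polynomials, since there are four unknowns. By (16), neither $(X_0,X_1)$ nor $(Y_0,Y_1)$ is identically zero.

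Choose $J=[\omega_1,\omega_2]$ so that $J$, $J+r$, $-J$ and $-J-r$ are disjoint and lie in the band. Let $\alpha(\omega)=\exp(-1/((\omega-\omega_1)(\omega_2-\omega)))$ inside $J$, and define

$$x(t)=\operatorname{Re}\int_J\alpha(\omega)\,e(\omega t)\big(X_0(\omega)+e(rt)X_1(\omega)\big)\,d\omega.$$

Define $y$ in the same way from $Y_0,Y_1$. These nonzero real fields satisfy (2), and they are $O(\exp(-a|t|^{1/2}))$ for some $a>0$.

Suppose that $y=x(\cdot-\tau)$, and put $\mu_p=\delta_p-\tau$. By analyticity, (17) becomes

$$\big(1-e(\omega\mu_p)\big)X_0+z_p\big(1-e((\omega+r)\mu_p)\big)X_1=0.$$

Two of these numbers, say $\mu_p$ and $\mu_q$, are nonzero. The corresponding determinant must vanish, so

$$z_p\,\frac{1-e((\omega+r)\mu_p)}{1-e(\omega\mu_p)}=z_q\,\frac{1-e((\omega+r)\mu_q)}{1-e(\omega\mu_q)}.$$

Send $\omega$ to imaginary infinity in the direction for which $e(\omega\mu_p)\to0$. If $\mu_p$ and $\mu_q$ have the same sign, we obtain $z_p=z_q$. Otherwise we obtain $z_p=z_qe(r\mu_q)$, with $|\mu_q|\le|\delta_p-\delta_q|$. Both contradict (16), so $x$ is not identifiable.

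A dilation cannot relate the two fields either, because all components of both spectra have length $|J|$. The total rate $3r$ can be any positive number below three.

For $r=(A-1)/A$, each sensor splits into $A-1$ sensors of period $A$. Taking $b_p=p/(3r)$ gives a perfectly interleaved converter with $3A-3$ channels. It remains ambiguous even when the offsets are known to within an arbitrarily small positive tolerance.

**Example 2 (tones).** Let all scalar sensors have period $A\ge2$, and let $x(t)=\cos(2\pi t/A)$. Each sensor records a constant in $[-1,1]$. Hence $2x$ explains the data with suitable offsets, however many sensors there are.

**Example 3 (vector fields need a factor near two).** In the setting of Theorem 2, suppose that $N\le2\lceil nA/m\rceil-2$. The sensors then split into two sets that are not sufficient. Let $P_1,P_2$ be nonzero polynomials annihilated by the respective sets, and fix $\delta\ne0$.

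Choose nonzero $\alpha_1,\alpha_2$ with smooth spectra in disjoint subintervals of $(-1/2,-1/2+1/A)$. Choose these intervals so that the spectra of $\alpha_j(t)P_j(e(t/A))$ avoid the zeros of $e(\delta\xi)-1$. We can then solve

$$y_j(t+\delta)-y_j(t)=\alpha_j(t)P_j(e(t/A))$$

for finite-energy fields $y_1,y_2$ with disjoint spectra.

The fields $x=y_1(\cdot+\delta)+y_2$ and $y=y_1+y_2$ satisfy (2), with timing error $0$ on the first set and $\delta$ on the second. They are not translates, because their two spectral parts are shifted by different amounts.

**Example 4 (unknown rates and polynomial decay).** Fix an even integer $s\geq2$, and let

$$x(t)=\big(\sin(\pi t/s)/t\big)^s,\qquad y=\lambda^sx,\qquad 0<\lambda<1.$$

These fields are $O(|t|^{-s})$. Their maxima differ, so no affine change of time relates them.

Take an integer $L\geq1$ and a prime $k>L$. For $1\le l\le L$ and $1\le h<k$, put $\rho=1+l/k$. For small $\lambda$, the implicit function theorem gives an analytic solution $\varphi(\lambda)$ of

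$$\rho\sin\varphi=\lambda\sin(\rho\varphi),\qquad\varphi(0)=\pi h.$$

It is nonconstant because $\sin(\pi\rho h)\ne0$. Give sensor $(l,h)$ the true grid $s\varphi/\pi+ks\mathbb Z$, and let its competing grid be $\rho$ times this grid. Direct substitution shows that $x(t)=y(\rho t)$ at all its instants.

Both timings have disjoint grids for all but countably many small $\lambda$. To verify this, compare sensors $(l,h)$ and $(l',h')$.

- A collision of true grids requires $\varphi-\varphi'\in\pi k\mathbb Z$. If this holds for uncountably many $\lambda$, then $h=h'$ and $\varphi\equiv\varphi'$. Hence $\sin(\rho\varphi)/\rho=\sin(\rho'\varphi)/\rho'$ on an interval, so $l=l'$.
- A collision of competing grids requires $\rho\varphi-\rho'\varphi'\in\pi\mathbb Z$. If this holds for uncountably many $\lambda$, then $w=\rho(\varphi-\pi h)$ equals $\rho'(\varphi'-\pi h')$ identically. Hence $\rho\sin(w/\rho)=\pm\rho'\sin(w/\rho')$ on an interval, so $l=l'$. Then $k$ divides $l(h-h')$, so $h=h'$.

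Both total rates are at least $L(k-1)/(2ks)$, and the relative period errors are at most $L/k$. Taking $L$ large and then $k$ large gives counterexamples with arbitrarily high rates and arbitrarily small period errors.

## VII. Conclusion

For scalar non-tonal fields sampled on disjoint uniform grids, unknown offsets raise the worst-case sampling threshold from one to exactly three times the Nyquist rate. The same constant governs unknown rates under the fast decay of Theorem 3(a), while polynomial decay admits no finite threshold.

The results concern uniqueness, and they give neither an efficient algorithm nor a rate of convergence in noise. Two constants also remain undetermined. For unknown rates and decay faster than every power, the threshold lies between three and five. For generic vector networks with $m$ dividing $n$, the required number of sensors lies between $2nA/m-1$ and $3nA/m$. With the dimensions simulated in [1], namely $n=6$ and $m=A=2$, eighteen generic sensors suffice and ten do not. The twelve used there fall within this gap.
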